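\documentclass[reqno,12pt]{amsart}
\usepackage{amssymb,amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbf{E}\,}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\df}{\stackrel{\mathrm{def}}{=}}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title[The class of limit laws for the $L_1$-error]
{The class of limit laws for the $L_1$-error of kernel density estimators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We describe the distributions which can occur as limits for the $L_1$-distance between a kernel density estimator and the true density. The density and the dimension are arbitrary, the bandwidth tends to zero at any rate, and the kernel is bounded with bounded support. If the normalizing constants are large compared with $1/n$, the order of influence of one observation, then every limit law is the law of a convex function of a normal variable. For nonnegative kernels and not too small bandwidths this description is exact: all such laws occur at every scale between $1/n$ and $1/\sqrt n$, and other laws appear at the scale $1/n$.
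\end{abstract}

\subjclass{Primary 60F05; secondary 60E07, 60E15, 62G07}

\maketitle

\noindent Consider independent copies $X_1,X_2,\ldots$ of a random vector $X$ in $\R^d$ with density $f$, and bandwidths $h_n>0$ tending to zero. The kernel estimator and its error are
\[
f_n(x)\df\frac1{nh_n^d}\sum_{i=1}^nK\Big(\frac{x-X_i}{h_n}\Big),\qquad J_n\df\|f_n-f\|.
\]
Here $\|\cdot\|$ is the norm of $L_1(\R^d)$, and $K$ is a bounded Borel function with integral one which vanishes outside $I\df[-1/2,1/2]^d$. We write $Z$ for a standard normal variable, $\Phi$ for its distribution function, and $\bar\Phi=1-\Phi$. Degenerate laws are counted as normal.

The problem of finding the asymptotic distribution of $J_n$ goes back to Devroye and Gy\"orfi \cite{dg}.

Asymptotic normality was established by M.~Cs\"org\H o and Horv\'ath \cite{ch} and Horv\'ath \cite{h} under regularity conditions. The Poissonization method of Beirlant and Mason \cite{bm} removed the conditions on the density, at the price of replacing $f$ by $\E f_n$.

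\begin{theorem}[Mason, see Theorem 8.9 in \cite{er}]\label{t1}
Let $d=1$ and $nh_n^2\to\infty$. Whatever the density, $\sqrt n\,(\|f_n-\E f_n\|-\E\|f_n-\E f_n\|)$ converges in law to $\sigma Z$, where $\sigma>0$ depends only on $K$.
\end{theorem}

Gin\'e, Mason and Zaitsev \cite{gmz} proved a functional version of Theorem \ref{t1}. Zaitsev \cite{z1,z2} obtained rates of approximation and zones of moderate deviations.

For the error $J_n$ itself, $n^{-1/2}$ is only an upper bound on the size of fluctuations: $\Var J_n\le\|K\|^2/n$, see Devroye \cite{d}. The bias may fix the sign of $f_n-f$ on most of the space, and then the fluctuations can be much smaller (Example 4 below). As in the classical theory of summation, the problem should therefore be considered for arbitrary normalizations. For a positive sequence $b=\{b_n\}$, let $\LL(f,b)$ be the set of all probability laws which are weak limits of
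\[
(J_n-a_n)/b_n
\]
along a subsequence, for some constants $a_n$. Our aim is to find which laws belong to these sets. Put
\[
\CC\df\{\text{laws of }\psi(Z):\ \psi:\R\to\R\text{ is convex}\},\qquad
P_n\df\sup_x\PP\{X\in x+h_nI\}.
\]
Note that $P_n\to0$ for every density. The main result is the following.

\begin{theorem}\label{t2}
Let $f$ be any density and let $h_n\to0$. If $nb_n\to\infty$, then $\LL(f,b)\subset\CC$. If, in addition, $nb_n^2/P_n\to\infty$, then $\LL(f,b)$ contains only normal laws.
\end{theorem}

One observation changes $J_n$ by $O(1/n)$, so $nb_n\to\infty$ is the usual requirement that single observations be negligible. The next theorem shows that this requirement cannot be dropped and that $\CC$ cannot be replaced by a smaller class.

\begin{theorem}\label{t3}
Let $K\ge0$, $h_n\to0$ and $nh_n^d/\log n\to\infty$. The union of the sets $\LL(f,b)$ over all densities $f$ is

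{\rm(i)} the class of normal laws with variance at most $1$, if $b_n=n^{-1/2}$;

{\rm(ii)} the class $\CC$, if $\sqrt n\,b_n\to0$ and $nb_n\to\infty$;

{\rm(iii)} the class of all laws, if $nb_n\to0$ and $b_n\ge n^{-r}$ for some $r$.

\noindent In each case a single density gives the whole class. For $b_n=1/n$, the union is not contained in $\CC$.
\end{theorem}

By Lemma \ref{L1} below, $\CC$ contains the exponential and lognormal laws and the stable laws without negative jumps. It contains no nondegenerate Poisson law, no nondegenerate law bounded from above, and no symmetric law other than the normal ones. For the standard normalization we obtain a criterion of normality and a universal bound for the lower tail.

\begin{corollary}\label{c1}
Let $\sigma_n^2=\Var J_n$, let $m_n$ be a median of $J_n$, and assume that $n\sigma_n\to\infty$. All limit laws of $(J_n-\E J_n)/\sigma_n$ are normal if and only if $\E J_n-m_n=o(\sigma_n)$. In any case,
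\[
\limsup_{n\to\infty}\PP\{J_n\le m_n-x\sigma_n\}\le\Phi(-x/2),\quad\text{for }x>0.
\]
\end{corollary}

The proof of Theorem \ref{t2} applies equally to $\|f_n-g_n\|$ with any nonrandom $g_n\in L_1$, and to densities depending on $n$, provided that $P_n\to0$. We do not determine the class of limit laws in the boundary case $b_n=1/n$, and we do not treat kernels with unbounded support.

The class $\CC$ comes from the inequality of Ehrhard \cite{e}: if $A_0,A_1\subset\R^m$ are closed convex sets of standard Gaussian measure at least $\Phi(z_0)$ and $\Phi(z_1)$, then $(A_0+A_1)/2$ has measure at least $\Phi((z_0+z_1)/2)$. We need accuracy $1/n$, and we do not approximate $f_n$ by a Gaussian process. Lemma \ref{L2} gives an approximate form of Ehrhard's inequality directly for a Poisson sample. It applies only to the part of $J_n$ coming from a small cube. Its errors cannot be added over the cubes, whose number is unrestricted, and Lemma \ref{L3} avoids this by a stopping argument. Lemma \ref{L4} passes from a fixed to a Poisson sample size. Theorem \ref{t3} is proved in Examples 1--3. The letters $C$ and $c$ denote positive constants which may change from line to line.

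\medskip

Let $0<\eps\le1$. We call a law with distribution function $F$ \emph{$\eps$-convex} if, for all $r_0,r_1\in\R$ and $|z_0|,|z_1|\le1/\eps$,
\begin{equation}\label{ec}
F(r_i)\ge\Phi(z_i),\ i=0,1,\quad\Longrightarrow\quad
F\Big(\frac{r_0+r_1}2+\eps\Big)\ge\Phi\Big(\frac{z_0+z_1}2-\eps\Big).
\end{equation}
We shall use the elementary relation
\begin{equation}\label{mills}
\bar\Phi(z+v/z)/\bar\Phi(z)\to e^{-v},\quad\text{as }z\to\infty,\text{ uniformly in }v\ge0.
\end{equation}

\begin{lemma}\label{L1}
{\rm(a)} For $\eps\le1/2$, a weak limit of $\eps$-convex laws is $2\eps$-convex. A law belongs to $\CC$ if and only if it is $\eps$-convex for all $\eps$, and then $\psi$ may be taken nondecreasing.

{\rm(b)} The class $\CC$ contains the laws of convex functions of Gaussian vectors. It is closed under convolution and weak convergence.

{\rm(c)} An infinitely divisible law belongs to $\CC$ if its L\'evy measure $\nu$ is concentrated on $(0,\infty)$ and $\bar\nu(r)\df\nu(r,\infty)$ satisfies
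\begin{equation}\label{lc}
\bar\nu\big((r_0+r_1)/2\big)\le\sqrt{\bar\nu(r_0)\,\bar\nu(r_1)},\quad\text{for }0<r_0<r_1.
\end{equation}
\end{lemma}

\begin{proof}
For the first claim, apply \eqref{ec} to the approximating laws with $r_i+\eps$ and $z_i-\eps$. If \eqref{ec} holds for all $\eps$, the monotone function $\psi(z)=\min\{r:F(r)\ge\Phi(z)\}$ is midpoint convex, hence convex. Conversely, Ehrhard's inequality applied to sublevel sets gives \eqref{ec} for any convex function of a Gaussian vector. This proves (a) and (b), which are essentially due to Ehrhard (see also \cite{pv}).

In (c), condition \eqref{lc} implies that either $\nu=0$, or $\bar\nu$ is positive and $\log\bar\nu$ is convex. In the second case fix $\delta>0$. The function $t\mapsto\log(\bar\nu(\delta)/\bar\nu(\delta+t))$ is a concave increasing bijection of $[0,\infty)$. Its inverse $\chi$, extended by zero to negative arguments, is convex. Let $m\bar\Phi(z_m)=\bar\nu(\delta)$ and let $Z_i$ be independent copies of $Z$. By \eqref{mills}, the sums $\sum_{i\le m}\chi(z_m(Z_i-z_m))$ converge to the compound Poisson law whose L\'evy measure has tail $\bar\nu(\delta+\cdot)$. By (b), this law is in $\CC$. After a shift, the logarithm of its characteristic function is
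\[
\int\big(e^{it(x-\delta)_+}-1-it(x-\delta)_+\mathbf 1\{x\le1\}\big)\,\nu(dx).
\]
It remains to let $\delta\to0$ and to convolve with a normal law.
\end{proof}

Let $S$ be the sum of the points of a Poisson process in a separable Hilbert space $\mathbf H$, whose intensity $\Lambda$ is finite and concentrated on $\{|y|\le\beta\}$. If $G:\mathbf H\to\R$ is convex and $1$-Lipschitz, we call $G(S)$ a \emph{$\beta$-variable} of \emph{mass} $\Lambda(\mathbf H)$.

\begin{lemma}\label{L2}
For every $\eps$ there exists $\beta=\beta(\eps)>0$ such that the laws of all $\beta$-variables are $\eps$-convex.
\end{lemma}

The proof adapts van Handel's stochastic proof \cite{vh} of Ehrhard's inequality, which develops that of Borell \cite{bo}. For a jump process, adding a drift is not equivalent to changing the measure. This produces the additional term $W$ below, which we estimate by thinning. For stochastic intensities and the associated changes of measure we refer to \cite{br}.

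\begin{proof}
Here $C$, $c$ and the constants in $O(\cdot)$ depend only on $\eps$. By Lemma \ref{L1}(a) we may assume that $\mathbf H$ is finite-dimensional and $G$ is smooth. Translating the argument of $G$, we replace $S$ by $S_1$, where $S_t$ is the centered compound Poisson process with jump intensity $\Lambda$.

Fix $r_i,z_i$ satisfying the left-hand side of \eqref{ec}, put $r_2=(r_0+r_1+\eps)/2$, and let $M=M(\eps)$ be large. For $j=0,1,2$, take a smooth nonincreasing function $\chi_j$ which equals $\Phi(M)$ on $(-\infty,r_j]$ and is constant on $[r_j+\eps/2,\infty)$. This constant is $\Phi(-3M)$ for $j=0,1$, and $\Phi(-M)$ for $j=2$. We can arrange that $\chi_j=\chi_j^+-\chi_j^-$ with smooth, convex, nondecreasing, $C$-Lipschitz functions $\chi_j^\pm$. Set
\begin{gather*}
H_j^\pm(t,x)=\E\chi_j^\pm\big(G(x+S_1-S_t)\big),\qquad H_j=H_j^+-H_j^-,\qquad u_j=\Phi^{-1}(H_j),\\
D(t,x_0,x_1)=\tfrac12\big(u_0(t,x_0)+u_1(t,x_1)\big)-u_2\big(t,\tfrac12(x_0+x_1)\big).
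\end{gather*}
In the variable $x$, the $H_j^\pm$ are convex, and $H_j^\pm$ and $u_j$ are $C$-Lipschitz. Also $|u_j|\le3M$ and $D\le2M$. Each of the functions $H=H_j,H_j^\pm$ satisfies
\begin{equation}\label{back}
\partial_tH+\int R_yH\,\Lambda(dy)=0,
\end{equation}
where $R_yH(t,x)\df H(t,x+y)-H(t,x)-\langle\nabla H(t,x),y\rangle$.

We have $D(1,x_0,x_1)\le0$. Indeed, if $G(x_i)\le r_i+\eps/2$ for both $i$, then $u_2=M$ by the convexity of $G$. Otherwise $(u_0+u_1)/2\le-M\le u_2$. Furthermore,
\[
H_i(0,0)\ge\Phi(M)\Phi(z_i),\quad i=0,1,\qquad F(r_2+\eps/2)\ge H_2(0,0)-\Phi(-M).
\]
If $M$ is large enough, \eqref{ec} therefore follows from $D(0,0,0)\le\eps/2$. Suppose that $D(0,0,0)>\eps/2$.

Given a finite configuration $\eta$ of points $(s,y)\in[0,1]\times\{|y|\le\beta\}$, define
\begin{equation}\label{Y}
Y_j(t)=\sum_{(s,y)\in\eta,\ s\le t}y-\int_0^t\!\!\int(1+a_j(s,y))\,y\,\Lambda(dy)\,ds,\quad j=0,1,2.
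\end{equation}
The functions $a_j$ are as follows, with $u_j$ standing for $u_j(t,Y_j(t-))$:
\begin{gather*}
g_j(t,y)=u_j(t,Y_j(t-)+y)-u_j,\qquad
\alpha_i=g_i-g_2-\tfrac12u_i\,(g_i+g_2),\quad i=0,1,\\
\alpha_2=\tfrac12(\alpha_0+\alpha_1),\qquad\alpha=\max\{\alpha_0,\alpha_1\},\qquad a_j=\alpha-\alpha_j\ge0.
\end{gather*}
Between the jumps, \eqref{Y} is a differential equation with Lipschitz coefficients, so the $Y_j$ are well defined, and $Y_2=(Y_0+Y_1)/2$. The quantities $|\alpha_j|,|\alpha|,a_j$ do not exceed $C\sum_l|g_l|\le C\beta$, which we assume to be less than $1/2$. Write $D(t)=D(t,Y_0(t),Y_1(t))$ and
\[
e(t)=\int_0^t\!\!\int\sum_jg_j^2\,d\Lambda\,ds,\qquad
W_j^\pm(t)=\int_0^t\!\!\int a_j\,R_yH_j^\pm(s,Y_j(s))\,\Lambda(dy)\,ds.
\]
The six processes $W_j^\pm$ are nondecreasing. Let $W$ be their sum. Let $\tau$ be the first time at which $D\le\eps/4$, or $e=A$, or $W=1$, where $A=A(\eps)$ is chosen below. Then $\tau\le1$. After time $\tau$ we redefine $\alpha_j$, $\alpha$ and $a_j$ to be zero. Let $\Q$ and $\Q_j$ be the laws under which $\eta$ has the stochastic intensities $(1+\alpha)\Lambda$ and $(1+a_j)\Lambda$, respectively.

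By \eqref{back}, for $H=H_j,H_j^\pm$ we have between the jumps
\begin{equation}\label{flow}
\frac d{dt}H(t,Y_j)=-\int(1+a_j)\big(H(t,Y_j+y)-H(t,Y_j)\big)\,d\Lambda+\int a_jR_yH\,d\Lambda.
\end{equation}
For $H=H_j$, the increment in the first integral is $\Phi'(u_j)\big(g_j-u_jg_j^2/2+O(|g_j|^3)\big)$. Hence, under $\Q$ and up to time $\tau$, the drift of $u_j(t,Y_j(t))$ equals
\[
\int\big(\alpha_jg_j+\tfrac12u_jg_j^2+O(\beta g_j^2)\big)\,d\Lambda+\frac1{\Phi'(u_j)}\int a_jR_yH_j\,d\Lambda.
\]
By the choice of $\alpha_j$,
\[
\frac12\sum_{i=0}^1\big(\alpha_ig_i+\tfrac12u_ig_i^2\big)-\big(\alpha_2g_2+\tfrac12u_2g_2^2\big)
=\frac12\sum_{i=0}^1(g_i-g_2)^2+\frac12Dg_2^2.
\]
Before $\tau$ we have $D>\eps/4$. For small $\beta$, the drift of $D$ is thus at least $c_0e'(t)-CW'(t)$, with $c_0=c_0(\eps)>0$. Consequently,
\[
\mathbf E_\Q D(\tau)\ge\eps/2+c_0\mathbf E_\Q e(\tau)-C\,\mathbf E_\Q W(\tau).
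\]
On the other hand, $D(\tau)\le\eps/4+2M\big(e(\tau)/A+W(\tau)\big)$. Taking $A=2M/c_0$, we get
\begin{equation}\label{low}
\mathbf E_\Q W(\tau)\ge c.
\end{equation}

Now we work under $\Q_j$. By \eqref{flow},
\[
\mathbf E_{\Q_j}W_j^\pm(\tau)=\mathbf E_{\Q_j}H_j^\pm(1,Y_j(1))-\E H_j^\pm(1,S_1).
\]
Given $\eta$, retain its points independently with probabilities $1/(1+a_j(s,y))$. The retained points have the nonrandom intensity $\Lambda$, so they form a Poisson process, and their centered sum $S'$ is distributed as $S_1$. Moreover, $\E(S'\mid\eta)=Y_j(1)-N$, where
\[
N=\sum_{(s,y)\in\eta}\frac{a_j\,y}{1+a_j}-\int_0^1\!\!\int a_j\,y\,d\Lambda\,ds
\]
is the terminal value of a martingale. We have
\[
\mathbf E_{\Q_j}|N|^2=\mathbf E_{\Q_j}\int_0^1\!\!\int\frac{a_j^2|y|^2}{1+a_j}\,d\Lambda\,ds\le CA\beta^2.
\]
Since $H_j^\pm(1,\cdot)$ is convex and $C$-Lipschitz, Jensen's inequality gives $\mathbf E_{\Q_j}W_j^\pm(\tau)\le C\beta$.

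Finally, $(d\Q/d\Q_j)^2$ is the product of an exponential martingale of mean one and of $\exp\{\iint\alpha_j^2(1+a_j)^{-1}d\Lambda\,ds\}\le e^{CA}$. As $0\le W_j^\pm(\tau)\le1$, the Cauchy--Schwarz inequality yields $\mathbf E_\Q W_j^\pm(\tau)\le C\sqrt\beta$. For small $\beta$ this contradicts \eqref{low}.
\end{proof}

In the next two lemmas we suppress the index $n$ where possible. We use the standard symmetrization bound: if $\xi$ has median zero, then
\begin{equation}\label{sym}
\E\min\{1,\xi^2\}\le C(t_*)\int_0^{t_*}\big(1-|\E e^{it\xi}|^2\big)\,dt,\quad\text{for }t_*>0.
\end{equation}

\begin{lemma}\label{L3}
Let $\beta_n\to0$. For each $n$, let $\xi_1,\xi_2,\ldots$ be any finite number of independent $\beta_n$-variables. If $\sum_k\xi_k$ converges in law, then the limit belongs to $\CC$. If, moreover, the largest of the masses is $o(\beta_n^{-2})$, then the limit is normal.
\end{lemma}

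\begin{proof}
Center the $\xi_k$ at their medians; the sum now converges after a shift. The modulus of its characteristic function exceeds $1/2$ on a fixed interval around zero. By \eqref{sym}, the numbers $d_k=\E\min\{1,\xi_k^2\}$ satisfy $\sum_kd_k\le C$. Order the summands so that $d_k\le C/k$, and take $m_n\to\infty$ with $m_n\beta_n^2\to0$.

The sums over $k\le m_n$ and over $k>m_n$ are independent. Hence each of them is tight after a shift, and we may assume that both converge. Taking the direct sum of the Hilbert spaces, we see that the first one is a $\beta_n\sqrt{m_n}$-variable. Its limit is in $\CC$ by Lemmas \ref{L1} and \ref{L2}.

From now on $k>m_n$. These summands are uniformly negligible. By the classical theory \cite{gk}, the second limit is infinitely divisible, and its L\'evy measure $\nu$ satisfies $\sum_k\PP\{\xi_k>r\}\to\bar\nu(r)$ at the continuity points $r>0$, with a similar relation on the negative half-line. We verify the conditions of Lemma \ref{L1}(c).

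Give the Poisson points defining $\xi_k$ independent arrival times, uniform on $[0,1]$. Let $M_t$ be the conditional law of $\xi_k$ given the points which have arrived by time $t$. It is again the law of a $\beta_n$-variable. By Lemma \ref{L2}, it is $\eps_n$-convex with a nonrandom $\eps_n\to0$ not depending on $k$ and $t$. Between arrivals, $M_t$ is continuous in total variation. At an arrival, $M_{t-}$ and $M_t$ are the laws of two variables differing by at most $\beta_n$.

Fix $0<\delta<1/4$ and a half-line $A$ at a positive distance from zero. Put
\[
\tau=\tau_k=\inf\{t:M_t(A)\ge\delta\},\qquad\Sigma=\sum_k\PP\{\tau_k\le1\}.
\]
For large $n$ all the $\tau_k$ are positive. If $\xi_k\in A$, then $\tau_k\le1$. For every Borel set $A'$, optional stopping gives
\begin{equation}\label{os}
\E\big(M_\tau(A');\ \tau\le1\big)\le\PP\{\xi_k\in A'\},\quad\text{with equality if }A'\subset A.
\end{equation}
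The statements about $M_\tau$ below refer to the event $\{\tau\le1\}$ and to large $n$.

First let $A=(-\infty,-3r]$, $r>0$, and write $\delta=\Phi(z)$. Then $M_\tau(A)\ge\delta$. Also $M_\tau(-\infty,-4r]\le M_{\tau-}(A)\le\delta$. Either $M_\tau(r,\infty)\ge1/2$, or \eqref{ec} with the pairs $(-3r,z)$ and $(r,0)$ gives $M_\tau(-\infty,-r+\eps_n]\ge\Phi(z/2-\eps_n)$. In both cases $M_\tau\{|x|>r/2\}\ge\Phi(z/2)/2$. By \eqref{os},
\[
\sum_k\PP\{\xi_k\le-4r\}\le\delta\Sigma\le\frac{2\Phi(z)}{\Phi(z/2)}\sum_k\PP\{|\xi_k|>r/2\}\le C(r)\frac{\Phi(z)}{\Phi(z/2)}.
\]
Letting $n\to\infty$ and then $z\to-\infty$, we obtain $\nu(-\infty,0)=0$.

Next let $0<r_0<r_1$, $r=(r_0+r_1)/2$ and $A=(r_0/3,\infty)$. Put $\bar M(x)=M_\tau(x,\infty)$. As before, $\bar M(r_0/2)\le\delta\le M_\tau(A)$, and \eqref{os} gives $\Sigma\le C(r_0)/\delta$. Define $z_i$ by $\bar\Phi(z_i)=\bar M(r_i)+\eps_n$. Then $\bar\Phi(z_0)\le2\delta$ and $0\le z_0\le z_1\le1/\eps_n$. By \eqref{ec} and \eqref{mills},
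\[
\bar M(r+\eps_n)\le\bar\Phi\Big(\frac{z_0+z_1}2\Big)+\eps_n
\le\sqrt{(\bar M(r_0)+\eps_n)(\bar M(r_1)+\eps_n)}+\delta\gamma(\delta)+\eps_n,
\]
where $\gamma$ is a nonrandom function with $\gamma(\delta)\to0$ as $\delta\to0$. Take expectations over $\{\tau_k\le1\}$, sum over $k$, and use \eqref{os} and the Cauchy--Schwarz inequality. If $r_0,r,r_1$ are continuity points of $\bar\nu$, we get in the limit
\[
\bar\nu(r)\le\sqrt{\bar\nu(r_0)\,\bar\nu(r_1)}+C(r_0)\gamma(\delta).
\]
Letting $\delta\to0$ and using right continuity, we obtain \eqref{lc}. The first assertion now follows from Lemma \ref{L1}.

Under the additional assumption, the Poincar\'e inequality for Poisson processes bounds the variances of all the $M_t$ by $v_n\df\beta_n^2\max_k\Lambda_k(\mathbf H_k)\to0$. All summands are then negligible, and we take $m_n=0$. Since $\bar M(r_0/2)\le1/2$, we have $\bar M(r_0)\le8v_n/r_0^2$. Thus $\sum_k\PP\{\xi_k>r_0\}\le8v_n\Sigma/r_0^2\to0$, and $\nu=0$.
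\end{proof}

Poissonization may create fluctuations much larger than those we study. The next lemma shows that a multiple of the sample size removes them. The inversion formula used in its proof is classical, see Holst \cite{ho}. Usually one assumes convergence for the Poisson sample, whereas here it has to be deduced.

\begin{lemma}\label{L4}
For each $n$, let $(V_k,N_k)$ be finitely many independent pairs, where $N_k$ is Poisson with mean $np_k$, $\sum_kp_k=1$ and $p\df\max_kp_k\to0$. Put $V=\sum_kV_k$ and $N=\sum_kN_k$. If the conditional law of $V$ given $N=n$ converges weakly, then, for some constants $s_n$, the law of $V-s_n(N-n)$ has the same limit.
\end{lemma}

\begin{proof}
Let $\varphi_k(t,\theta)=\E e^{itV_k+i\theta(N_k-np_k)}$ and $\varphi=\prod_k\varphi_k$. The conditional characteristic function of $V$ is
\begin{equation}\label{inv}
\chi(t)=\frac1{2\pi\PP\{N=n\}}\int_{-\pi}^\pi\varphi(t,\theta)\,d\theta.
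\end{equation}
Divide the indices into three groups, each with $\sum p_k\ge1/4$. By Parseval's identity, the squared modulus of the product of the $\varphi_k$ over a group has integral in $\theta$ at most $C/\sqrt n$. By H\"older's inequality,
\begin{equation}\label{hol}
\int_{-\pi}^\pi|\varphi(t,\theta)|^{2/3}d\theta\le C/\sqrt n.
\end{equation}
Put $q=\big(\sum_k(1-|\varphi_k|^2)\big)^{1/2}$, so that $|\varphi|\le e^{-q^2/2}$. In terms of the symmetrized pairs, $2q^2=\sum_k\E|1-e^{it\tilde V_k+i\theta\tilde N_k}|^2$. Hence $q$ is even and subadditive on $\R^2$, and $2\pi$-periodic in $\theta$. From $q^2(0,\theta)=\sum_k(1-e^{-2np_k(1-\cos\theta)})$ we get
\begin{equation}\label{q0}
c\min\{1/p,\,n\theta^2\}\le q^2(0,\theta)\le n\theta^2,\quad\text{for }|\theta|\le\pi.
\end{equation}
There is $t_*>0$ such that $|\chi|\ge1/2$ on $[0,t_*]$ for large $n$. By \eqref{inv} and \eqref{hol}, $\min_\theta q(t,\theta)\le C$ on this interval.

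We show, by a stability argument of Hyers--Ulam type, that $\theta$ may be taken linear in $t$. Choose $m=m(n)$ such that $q(t,0)\le1$ for $|t|\le t_*/m$. Put $t_j=jt_*/m$, $0\le j\le m$, and choose $\theta_j$ with $q(t_j,\theta_j)\le C$ and $\theta_0=0$. By subadditivity and \eqref{q0}, the numbers $\theta_{j+1}-\theta_j$ and $\theta_{i+j}-\theta_i-\theta_j$ lie within $\delta=C/\sqrt n$ of $2\pi\mathbf Z$. Adding multiples of $2\pi$, we make $|\theta_{j+1}-\theta_j|\le\delta$. Induction in $i$ then gives $|\theta_{i+j}-\theta_i-\theta_j|\le\delta$, as soon as $4\delta<2\pi$.

Let $e_j=\theta_j-j\theta_m/m$, and let $|e_j|$ attain its maximum $e$ at $j=l$. If $l\le m/2$, comparison with $e_{2l}$ gives $2e\le e+\delta$. Otherwise $|e_{m-l}|\ge e-\delta$, and similarly $2(e-\delta)\le e+\delta$. Thus $e\le3\delta$. Put $s=-\theta_m/t_*$ and note that $|s|t_*/m\le\delta$. Subadditivity and \eqref{q0} give $q(t,-st)\le C$ on all of $[0,t_*]$.

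Replace $V_k$ by $V_k-s(N_k-np_k)$. This does not change $\chi$, and now $q(t,0)$ is bounded on bounded intervals, uniformly in $n$. Let $V_k'$ be $V_k$ centered at a median. By \eqref{sym}, the numbers $d_k=\E\min\{1,V_k'^2\}$ have a bounded sum. Put
\[
U_k=(N_k-np_k)/\sqrt n,\qquad\rho=\sum_k\E V_k'\mathbf 1\{|V_k'|\le1\}U_k.
\]
Then $\rho=O(1)$ and $\sum_k\E U_k^4\le3p+1/n\to0$.

Let $t$ and $\theta$ be bounded. Write $\E e^{itV_k'+i\theta U_k}=w_k+c_k$, where
\[
w_k=\E e^{itV_k'}\,\E e^{i\theta U_k},\qquad
c_k=\E(e^{itV_k'}-1)(e^{i\theta U_k}-\E e^{i\theta U_k}).
\]
We have $|c_k|\le C\sqrt{d_kp_k}$ and $|1-w_k|\le C(\sqrt{d_k}+\sqrt{p_k})$. Therefore $\sum_k|c_k|\le C$ and $\sum_k|w_k+c_k-w_ke^{c_k}|\le C\sqrt p$. In $c_k$, replace the second factor by $i\theta U_k$, and then the first by $itV_k'\mathbf 1\{|V_k'|\le1\}$. By H\"older's inequality, the total error is at most
\[
C\sum_k\big(d_k^{1/2}(\E U_k^4)^{1/2}+d_k^{3/4}(\E U_k^4)^{1/4}\big)\to0.
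\]
So $\sum_kc_k=-\rho t\theta+o(1)$ and, uniformly on bounded sets,
\begin{equation}\label{fac}
\varphi(t,\theta/\sqrt n)=\varphi(t,0)\,e^{-\theta^2/2-\rho t\theta}+o(1).
\end{equation}
By \eqref{hol}, the range $|\theta|>T/\sqrt n$ contributes to \eqref{inv} at most $C\sup|\varphi|^{1/3}$, the supremum being taken over this range. Since $q(t,\theta)\ge q(0,\theta)-q(t,0)$, this is small for large $T$ and $n$, by \eqref{q0}. Using \eqref{fac} twice, we obtain
\[
\chi(t)=\varphi(t,0)\,e^{\rho^2t^2/2}+o(1)=\varphi(t,-\rho t/\sqrt n)+o(1).
\]
The lemma follows with $s_n=s+\rho/\sqrt n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t2}]
Put $B=nb_n$, and let $\mu$ be the law of $Y_i=X_i/h_n$. Then
\begin{equation}\label{T}
T\df nJ_n=\Big\|\sum_iK(\cdot-Y_i)-u\Big\|,
\end{equation}
with a nonrandom $u\in L_1$. Suppose that $(T-na_n)/B$ converges to a law $\mathcal W$ along a subsequence, to which we restrict $n$. Since $\Var T\le Cn$, the law $\mathcal W$ is degenerate unless $B=O(\sqrt n)$, which we now assume. Choose integers $L\to\infty$ so slowly that $L^d/B^2\to0$ and $L^dP_n\to0$. For the second assertion we also require $L^{2d}nP_n/B^2\to0$.

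We first separate the space into cubes by fixing the observations between them. For $0\le l<L$, let $A_l$ be the set of points whose first coordinate has integer part congruent to $l$ modulo $L$. At least $L/2$ of these sets satisfy $\mu(A_l)\le2/L$, and we consider only such $l$. Let $\mathcal G_l$ be generated by the restriction of $\sum_i\delta_{Y_i}$ to $A_l$.

The total variation distance between a binomial law with success probability $p$ and the Poisson law with the same mean is at most $p$, see \cite{bh}. So, for $l\ne l'$, the joint law of the restrictions to $A_l$ and $A_{l'}$ is within $4/L$ of that of two independent Poisson processes. Let $|U|\le1$ and $U_l=\E(U\mid\mathcal G_l)-\E U$. Then $|\E U_lU_{l'}|\le C/L$, and
\[
\sum_l\E U_l^2=\E U\sum_lU_l\le\Big(\E\Big(\sum_lU_l\Big)^2\Big)^{1/2}\le C\sqrt L.
\]
Apply this to $U^{(j)}=\phi_j((T-na_n)/B)$, where the continuous functions $|\phi_j|\le1$, $j\ge1$, determine weak convergence. For some $l$ we get $\E\sum_j2^{-j}(U_l^{(j)})^2\le C/\sqrt L$. By Markov's inequality, we can fix a configuration in $A_l$, containing at most half of the observations, so that the conditional law of $(T-na_n)/B$ still tends to $\mathcal W$. Conditionally, $T$ again has the form \eqref{T}, with another $u$ and with independent observations from $\mu$ conditioned on the complement of $A_l$.

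Repeat this for each coordinate. We are left with $n'\ge2^{-d}n$ observations in cubes $I_k$ of side $L-1$, and the cubes $I_k+I$ have disjoint interiors. We may keep only finitely many $I_k$, changing the law of the sample by $o(1)$ in total variation. Their probabilities satisfy $p_k\le CL^dP_n\to0$. If $\eta_k$ is the counting measure of the observations in $I_k$, then
\[
T=\sum_k\int_{I_k+I}|K*\eta_k-u|\,dx+\text{const}.
\]

Let $\tilde T$ be the same expression for a sample of Poisson size $N$ with mean $n'$. The $\eta_k$ are now independent Poisson processes. By Lemma \ref{L4}, for some $s=s_n$, the law of $(\tilde T-na_n-s(N-n'))/B$ tends to $\mathcal W$. As $B=O(\sqrt n)$ and $\Var\tilde T\le Cn$, the variables $s(N-n')/\sqrt n$ are tight after a shift. Hence $s=O(1)$. Up to a constant, we have obtained a sum of the independent variables
\[
\xi_k=\frac1B\Big(\int_{I_k+I}|K*\eta_k-u|\,dx-s\,\eta_k(I_k)\Big).
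\]
Map a point $y$ to $(K(\cdot-y),s)\in L_2(\R^d)\oplus\R$. These vectors have bounded norms, and $\xi_k$ is a convex function of their sum with Lipschitz constant at most $\sqrt{L^d+1}/B$. So $\xi_k$ is a $\beta_n$-variable of mass $n'p_k$, with $\beta_n=CL^{d/2}/B\to0$. Both assertions follow from Lemma \ref{L3}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{c1}]
The standardized errors are tight and uniformly integrable. Every limit is the law of some $\psi(Z)$ with convex nondecreasing $\psi$, where $\E\psi(Z)=0$ and $\E\psi^2(Z)\le1$. Along the same subsequence, $(m_n-\E J_n)/\sigma_n$ tends to the unique median $\psi(0)$. By Jensen's inequality, $\psi(0)=0$ if and only if $\psi$ is affine.

The tail bound is a form of the Gaussian inequality of Paouris and Valettas \cite{pv}. We have $1\ge\E Z\psi(Z)=\E\psi'(Z)\ge\psi'(0+)/2$, whence $\psi(z)\ge\psi(0)+2z$ for $z\le0$.
\end{proof}

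We turn to Theorem \ref{t3} and assume its conditions. Theorem \ref{t2} and the bound $\Var J_n\le1/n$ show that the limit laws lie in the stated classes. To construct densities, we use narrow peaks and holes, which the estimator does not resolve.

\begin{lemma}\label{L5}
Let $\mu$ be a probability measure with compact support. Let $g\ge0$ and $0\le\theta\le1$ be Borel functions, $g$ bounded with compact support, such that $\theta g\,dx\le\mu$. Put
\[
\Delta(u)\df2-2\int\theta\min\{g,u\}\,dx.
\]
There exist densities $f^{(m)}$ such that $\|f^{(m)}-u\|\to\Delta(u)$ for every density $u$. Moreover, for fixed $n$, the law of $J_n$ corresponding to $f^{(m)}$ tends to the law of $\Delta(f_n)$, where $f_n$ is built from a sample with law $\mu$.
\end{lemma}

\begin{proof}
Divide $\R^d$ into cubes of side $1/m$. In each cube take a set whose volume is the integral of $\theta$ over the cube, and let $E_m$ be their union. Then $\mathbf 1_{E_m}\to\theta$ in the weak-$*$ topology of $L_\infty$. Spread the mass which $\mu-\theta g\,dx$ gives to each cube uniformly over a subcube of side $1/m^2$, and call the resulting function $r_m$. Let $f^{(m)}$ be $g\mathbf 1_{E_m}+r_m$ divided by its integral, which tends to one.

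The volume of $\{r_m>0\}$ tends to zero, so
\[
\|f^{(m)}-u\|=2-2\int\min\{f^{(m)},u\}\,dx\to\Delta(u).
\]
Since $f^{(m)}dx\to\mu$ weakly, the samples can be constructed so as to converge almost surely. The estimators, which are densities, then converge in $L_1$.
\end{proof}

The densities form a complete metric space under $\|\cdot\|$. For a law $\mathcal W$ and $m\ge1$, consider those $f$ for which the L\'evy distance between $\mathcal W$ and the law of $(J_n-a)/b_n$ is less than $1/m$ for some $n\ge m$ and some $a$. This set is open, because for fixed $n$ the law of $J_n$ depends continuously on $f$. Call $\mathcal W$ \emph{attainable} if these sets are dense for all $m$. By Baire's theorem, any countable family of attainable laws is contained in one set $\LL(f,b)$, and this set is closed. It is therefore enough to show that the attainable laws are dense in each of the three classes.

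Fix $0<\eps<1$ and a continuous density $f_0$ with compact support. Moving the origin, we assume that $f_0$ vanishes near zero. Choose $\delta>0$ so that $A=\{f_0\ge\delta\}$ satisfies $\int_Af_0\ge1-\eps$, and take a Borel set $A'\subset A$. Put
\[
\theta=1-\eps\ \text{ on }A,\qquad g=(1+\eps)f_0\ \text{ on }A',\qquad g=(1-\eps)f_0\ \text{ on }A\setminus A'.
\]
Near the origin we use the variable $v=x/h_n$. In each example we specify a measure $\nu$ of total mass $|\nu|=o(n)$ and functions $\tilde\theta,\tilde g$, all supported in a fixed bounded set, with $\tilde\theta\tilde g\,dv\le\nu$. On this set put $\theta(h_nv)=\tilde\theta(v)$ and $g(h_nv)=\tilde g(v)/(nh_n^d)$. Elsewhere $\theta=g=0$. Let $\mu$ be the sum of $(1-|\nu|/n)f_0\,dx$ and of the image of $\nu/n$ under $v\mapsto h_nv$.

For large $n$, Lemma \ref{L5} applies, and $\Delta(f_0)\le2-2(1-\eps)^3<6\eps$. For a sample from $\mu$, we have $\E f_n\to f_0$ uniformly on $A$. Bernstein's inequality and the bound $f_n\le Cn$ give
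\[
\E\int_A(|f_n-f_0|-\eps f_0)_+\,dx\le Cn\exp\{-cnh_n^d\}=o(b_n).
\]
Hence, with $S(v)=\sum_iK(v-X_i/h_n)$ and some constants $a_n$,
\begin{equation}\label{ex}
\frac{\Delta(f_n)-a_n}{b_n}=-\frac{2(1-\eps)}{b_n}\int_{A'}f_n\,dx-\frac2{nb_n}\int\tilde\theta\min\{\tilde g,S\}\,dv+o_P(1).
\end{equation}
By Lemma \ref{L5}, a law is attainable if, for every $f_0$ and all small $\eps$, it can be obtained as the limit of \eqref{ex} after shifts. We again write $B=nb_n$.

\medskip

\noindent{\bf Example 1.} Let $b_n=n^{-1/2}$. Take $\nu=0$ and $\tilde g=0$. We have $\int_{A'}f_n=n^{-1}\sum_iw_n(X_i)$, where $0\le w_n\le1$ and $w_n\to\mathbf 1_{A'}$ in $L_1$. After centering, \eqref{ex} tends to the normal law with variance $4(1-\eps)^2p(1-p)$, where $p=\int_{A'}f_0$. For small $\eps$ and a suitable $A'$, this is any prescribed number in $(0,1)$. Assertion (i) follows.

\medskip

\noindent{\bf Example 2.} Let $B\to\infty$ and $B=o(\sqrt n)$. The laws of $\psi(Z)$ with
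\[
\psi(z)=\sum_{j=1}^mw_j(z-z_j)_+,\qquad w_j>0,
\]
together with their shifts, are dense in $\CC$. Put $\lambda=B\sqrt n$ and $\kappa_n=B/\sqrt\lambda\to0$. Choose disjoint sets $E_1,\ldots,E_m\subset I$ with $k_j=\int_{E_j}K>0$. Take $A'=\emptyset$, $\nu=\lambda\delta_0+C_0\kappa_n\lambda\mathbf 1_I\,dv$, and
\[
\tilde\theta=\frac{\kappa_nw_j}{2k_j},\qquad\tilde g=\E S-z_j\sqrt\lambda\,K\qquad\text{on }E_j.
\]
Both functions vanish outside the sets $E_j$. For large $n$ we have $0\le\tilde g\le2\lambda\sup K$, so $\tilde\theta\tilde g\,dv\le\nu$ with $C_0=\sup K\cdot\max_jw_j/k_j$.

Let $N_0$ be the number of observations at zero. Since $\lambda\to\infty$ and $\lambda=o(n)$, the variables $Z_n=(\lambda-N_0)/\sqrt\lambda$ tend to $Z$ in law. In $L_1(I)$,
\[
(\E S-S)/\sqrt\lambda=Z_nK+O_P(\sqrt{\kappa_n}).
\]
Up to a constant, \eqref{ex} therefore equals
\[
\frac2B\int\tilde\theta\,(\tilde g-S)_+\,dv+o_P(1)=\psi(Z_n)+o_P(1).
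\]
This proves (ii).

\medskip

\noindent{\bf Example 3.} Let $B\to0$, and consider a law with finitely many atoms $x_0>x_1>\dots>x_m$, $m\ge1$. There exist points $y_1,\ldots,y_m$, sets $E_1,\ldots,E_m$ of positive volume, and $k>0$ such that, for $v\in E_i$,
\[
K(v-y_j)=0\ \text{ if }j<i,\qquad K(v-y_j)\ge k\ \text{ if }j\ge i.
\]
To see this, let $U=\{K>0\}$ and start with $y_1=0$, $E_1=U$. Obtain $y_{i+1}$ from $y_i$ by increasing the first coordinate. By the continuity of translations in $L_1$, the step can be made so small that all the sets $E_l\cap(U+y_{i+1})$, $l\le i$, have positive volume. Replace the $E_l$ by these sets, and put $E_{i+1}=(U+y_{i+1})\setminus\bigcup_{j\le i}(U+y_j)$. This set has positive volume, since $U$ is bounded and $y_{i+1}$ has the largest first coordinate. At the end, shrink the sets to obtain the bound $k$. They are disjoint by construction.

Take $A'=\emptyset$. On $E_i$ put $\tilde\theta=1$ and $\tilde g=B(x_{i-1}-x_i)/(2\operatorname{vol}E_i)$, and let both functions vanish elsewhere. Let $\nu=\sum_j\lambda_j\delta_{y_j}+\tilde g\,dv$, with fixed $\lambda_j>0$. For large $n$ we have $\tilde g\le k$, and with probability $1-O(B)$ no observation comes from the last term of $\nu$. Let $\iota$ be the largest $j$ for which there is an observation at $h_ny_j$, and $\iota=0$ if there is none. Then \eqref{ex} equals $x_\iota-x_0+o_P(1)$, and
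\[
\PP\{\iota<j\}\to\exp\{-\lambda_j-\dots-\lambda_m\}.
\]
A suitable choice of the $\lambda_j$ gives the atoms any prescribed positive probabilities. This proves (iii).

If $B=1$, take the $x_i$ so close together that $\tilde g\le k$. Now $\nu$ does not depend on $n$, and the rescaled observations near zero converge in total variation to a Poisson process. The limit of \eqref{ex} is bounded and has atoms at $0$ and $x_m-x_0$. It is attainable and does not belong to $\CC$. The proof of Theorem \ref{t3} is complete.

\medskip

\noindent{\bf Example 4.} Non-normal members of $\CC$ also appear for elementary densities, along the whole sequence. Let $d=1$, let $K$ be symmetric and positive on $(-1/2,1/2)$, and let
\[
f(x)=\tfrac5{12}(1+x^4)\,\mathbf 1\{|x|\le1\},\qquad h_n=n^{-1/9},\qquad b_n=\sqrt{h_n/n}.
\]
Put $\zeta_n(v)=\sqrt{nh_n}\,(\E f_n-f_n)(h_nv)$ and $\gamma_n(v)=\sqrt{nh_n}\,(\E f_n-f)(h_nv)$. Then
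\[
J_n/b_n=2\int_{|v|\le1/h_n}(\zeta_n(v)-\gamma_n(v))_+\,dv.
\]
The processes $\zeta_n$ are bounded and equicontinuous in mean square. Around the points $0$ and $\pm1/h_n$, their finite-dimensional distributions converge to those of three independent stationary Gaussian processes. Let $\zeta$ be the limit around $0$.

For $|v|\le1/h_n-1/2$ we have exactly
\[
\gamma_n(v)=\gamma(v)\df\frac5{12}\int(6v^2y^2+y^4)K(y)\,dy,
\]
and $\E(\zeta_n(v)-\gamma(v))_+\le C/\gamma(v)$, which is integrable. On the two remaining intervals, $\gamma_n\to-\infty$ at each fixed distance less than $1/2$ from $\pm1/h_n$. There the integrand may be replaced by $\zeta_n+(-\gamma_n)_+$, with an error tending to zero in mean. Consequently, after a shift, $J_n/b_n$ converges in law to the sum of
\[
2\int_\R(\zeta(v)-\gamma(v))_+\,dv
\]
and an independent normal variable. The integral is nonnegative and unbounded, so it is not normal. By Cram\'er's decomposition theorem, neither is the sum. Here $nb_n^2$ has the same order as $P_n$, so the second condition of Theorem \ref{t2} is sharp as well.

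\end{document}
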